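# Tight Performance Bounds on Policies Based on a Majority of Good Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we are given several value functions for a Markov decision problem with effective horizon $H=1/(1-\gamma)$. Most of them have Bellman error at most $\varepsilon$, the rest are arbitrary, and we cannot tell which are which. A greedy policy for any good one would lose at most $2\varepsilon H$, by the bound of Williams and Baird, but their median guarantees only $2\varepsilon H^2$. This paper shows that the extra factor of $H$ can be removed, and that memory is needed to remove it. For any fixed positive fraction of bad value functions, every stationary policy, randomized or not, has worst-case loss of order at least $\varepsilon H^2$. A simple policy with memory loses only $O(\varepsilon H)$ when at most a third are bad. It uses no model, no observed rewards, and no knowledge of $\varepsilon$ or $\gamma$. In general, when $b<k/2$ of $k$ value functions are bad, its loss is $O(\varepsilon H\min\{H,\,1+\ln\frac{k}{k-2b}\})$, which is optimal up to an absolute constant for all values of the parameters.

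## 1 Introduction

This paper asks whether there is a median trick for the Bellman residual. An estimator that is accurate most of the time can ordinarily be made reliable by running it several times and taking the median (Nemirovsky & Yudin, 1983; Jerrum, Valiant, & Vazirani, 1986). Now suppose a training procedure usually returns a value function with Bellman error at most $\varepsilon$. Williams and Baird (1993) proved the tight bound $2\varepsilon H$ on the loss of its greedy policy. They also pointed out that in a large state space this error cannot be computed. We may therefore hold the results of several runs without knowing which ones their bound covers. How should we act?

The pointwise median is within $\varepsilon H$ of the optimal value function, so the analysis of Singh and Yee (1994) bounds the loss of its greedy policy by $2\varepsilon H^2$. To our knowledge this is the best guarantee available, and it gives back exactly the factor of $H$ that Williams and Baird saved by working with the residual.

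Other ways of combining value functions address different questions. Generalized policy improvement (Barreto et al., 2017; see also Cheng, Kolobov, & Agarwal, 2020) uses the pointwise maximum. It loses $O(\varepsilon H)$ if all the value functions are good, but a single bad one can control it. Voting is a common heuristic (Wiering & van Hasselt, 2008), and it has been used to certify robustness to corrupted training (Wu et al., 2022; Fang, Wang, & Gong, 2025). Those certificates rest on vote margins, and good value functions need not agree on any action. Chen et al. (2022) and Cassel and Rosenberg (2026) apply robust statistics inside the backups during learning, whereas we have only the finished value functions.

We derive two sets of results. The first concerns policies with memory. We follow one randomly chosen value function, as bootstrapped DQN does for exploration (Osband et al., 2016), and let the others audit it. This restores a bound linear in $H$, with the optimal dependence on the size of the majority. The second set shows that no stationary policy can do this. Scherrer and Lesner (2012) found that nonstationarity also saves a factor of $H$ in approximate value iteration. They cycle through successive iterates, each an accurate backup of the last. Here some of the value functions satisfy no assumption at all.

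## 2 Markov Decision Problem and Ensembles

We consider finite sets $X$ of states and $A$ of actions, transition probabilities $p^a_{xy}$, expected rewards $R(x,a)$, and a discount $\gamma\in[0,1)$. A *policy* chooses actions, possibly at random, from the history of states and actions. It is *stationary* if each action is drawn from a distribution $\pi(\cdot\mid x)$ that depends only on the current state. We write $V^\pi$ for its discounted return and $V^*,Q^*$ for the optimal value functions. All norms are maximum norms, and the *loss* of $\pi$ is $\|V^*-V^\pi\|$.

An *ensemble* is a list $Q_1,\dots,Q_k$ of real functions on $X\times A$. Let $V_i(x)=\max_aQ_i(x,a)$, and fix a greedy policy $\pi_i$ for each member. The *Bellman error* of $Q_i$ is $\|BQ_i-Q_i\|$, where
$$BQ_i(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V_i(y).$$

Fix $\varepsilon>0$ and an integer $0\le b<k/2$. A decision problem is *compatible* with the ensemble if some set $G$ of $k-b$ members all have Bellman error at most $\varepsilon$. We call these members *good* and the others *bad*. A policy may depend on the whole ensemble, but not on $G$, $R$, or the transition probabilities. Throughout,
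$$H=\frac1{1-\gamma},\qquad W=\varepsilon H,\qquad m=k-2b.$$

Define the nonnegative *gaps*
$$g_i(x,a)=V_i(x)-Q_i(x,a),\qquad g^*(x,a)=V^*(x)-Q^*(x,a).$$
By the performance difference identity (Kakade & Langford, 2002), whose telescoping proof applies to every policy,
$$V^*(x_0)-V^\pi(x_0)=E\sum_{t\ge0}\gamma^tg^*(x_t,a_t).\tag{1}$$
Proposition 4.1 and Theorem 4.1 of Williams and Baird (1993) state that, for good $i$,
$$\|Q_i-Q^*\|\le W\qquad\text{and}\qquad\|V^*-V^{\pi_i}\|\le2W.\tag{2}$$
In particular, $\|V_i-V^*\|\le W$ and $\|g_i-g^*\|\le2W$.

The *median* of $k$ numbers is the $\lceil k/2\rceil$-th smallest. At least $k/2$ of the numbers lie weakly on each side of it, so the median of the $Q_i(x,a)$ lies between two good values and is within $W$ of $Q^*(x,a)$. An action greedy for the median therefore has $g^*\le2W$. By (1), the corresponding policy loses at most $2WH$.

## 3 Results For Policies With Memory

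A good member may misjudge a single gap by $2W$. However, its errors telescope, so it also estimates the expected discounted sum of gaps under *any* policy to within $2W$. In this section we use this fact to let the members audit one another.

### 3.1 Ledgers and Prices

Each member keeps a *ledger* $L_i$, the undiscounted sum of its gaps $g_i$ over the actions taken so far. The *price* of action $a$ at the current state $x$ is
$$\operatorname{price}(a)=\operatorname{med}_i\,[L_i+g_i(x,a)].$$
This is what the median ledger would become if $a$ were taken.

### 3.2 The Audited Greedy Policy

As long as some action has price zero, the *audited greedy policy* takes such an action. The first time there is none, it sets a *budget* $\theta=\min_a\operatorname{price}(a)$ and draws a *leader* $\ell$ uniformly from $\{1,\dots,k\}$. At that step and every later one it acts as follows.

1. While $\operatorname{price}(\pi_\ell(x))>\theta$, dismiss the leader, multiply $\theta$ by $3/2$, and draw a new leader uniformly and independently.
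2. Take the action $\pi_\ell(x)$.

The policy has no parameters to set, and it reads the ensemble only at the states it visits.

### 3.3 Some Preliminary Observations

Let $T\ge1$ be independent of everything else, with $\Pr\{T>t\}=\gamma^t$. For the analysis we stop the process at time $T$ and put
$$L_i(t)=\sum_{s<\min(t,T)}g_i(x_s,a_s),\qquad L^*(t)=\sum_{s<\min(t,T)}g^*(x_s,a_s).$$
By (1), the loss at the starting state is $EL^*(T)$.

The next two lemmas hold for every policy, every starting state, and every $c>1$. Put $\lambda=(c-1)/(2W)$ and
$$Z_i=\max_{t\ge0}\ \max\{L_i(t)/c-L^*(t),\ L^*(t)/c-L_i(t)\}\ \ge 0.$$

**Lemma 3.1** *If $i$ is good, then $Z_i\le2WT$, and $\Pr\{Z_i\ge z\}\le2ce^{-\lambda z}$ for all $z\ge0$.*

*Proof.* The first claim follows from $\|g_i-g^*\|\le2W$. For the second, let $\Delta=V_i-V^*$. Since $BQ^*=Q^*$,
$$g_i(x,a)-g^*(x,a)=\Delta(x)-\gamma\sum_yp^a_{xy}\Delta(y)+(BQ_i-Q_i)(x,a).\tag{3}$$
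Let $u_t=W+\Delta(x_t)$ for $t<T$, and $u_t=0$ otherwise. Let $\bar u_t$ be the conditional expectation of $u_{t+1}$ given the stopped process up to and including $a_t$. Both lie in $[0,2W]$. Since $(1-\gamma)W=\varepsilon$, equation (3) gives, for $t<T$,
$$u_t-\bar u_t\ge g_i-g^*,$$
with the gaps evaluated at $(x_t,a_t)$. By the mean value theorem there is a $\kappa\in[1/c,1]$ such that
$$\ln(1+\lambda u_t)-\ln(1+\lambda\bar u_t)=\kappa\lambda(u_t-\bar u_t)\ge\kappa\lambda(g_i-g^*)\ge\lambda(g_i/c-g^*).$$
The last step uses the nonnegativity of both gaps. It follows that
$$(1+\lambda u_t)\exp\big(\lambda[L_i(t)/c-L^*(t)]\big)$$
is a nonnegative supermartingale with initial value at most $c$. By the maximal inequality, $L_i(t)/c-L^*(t)$ ever reaches $z$ with probability at most $ce^{-\lambda z}$. Using $W-\Delta$ in place of $W+\Delta$ exchanges the roles of $g_i$ and $g^*$ and gives the other half. □

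**Lemma 3.2** *There is a random variable $0\le Z\le2WT$ with*
$$\Pr\{Z\ge z\}\le\frac{4ck}{m}e^{-\lambda z},\qquad EZ\le\frac{1+\ln(4ck/m)}{\lambda},$$
*such that*
$$L^*(t)\le c\,[\operatorname{med}_iL_i(t)+Z]\tag{4}$$
*for all $t$, and, at every time $t<T$ and for every action $a$,*
$$\operatorname{price}(a)\le c\,[L^*(t)+Z]+g^*(x_t,a)+2W.\tag{5}$$

*Proof.* Let $Z$ be the $\lceil m/2\rceil$-th largest of the $Z_i$ with $i\in G$. The tail bound is Markov's inequality applied to the number of good $i$ with $Z_i\ge z$. Integrating it, capped at one, bounds $EZ$.

Any set of at least $k/2$ members contains at least $k/2-b=m/2$ good ones, and hence a good one with $Z_i\le Z$. Applying this to the members whose ledgers are at most the median gives (4). Applying it to those with $L_i(t)+g_i(x_t,a)\ge\operatorname{price}(a)$ gives (5). □

### 3.4 Derivation of Performance Bounds

**Theorem 3.1** *There is an absolute constant $C$ such that, for every ensemble and every compatible problem, the audited greedy policy $\pi$ satisfies*
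$$V^\pi(x)\ge V^*(x)-C\varepsilon H\min\Big\{H,\ 1+\ln\frac{k}{k-2b}\Big\}$$
*at every state $x$.*

*Proof.* Take $c=1.1$ in Lemma 3.2. Call the tenure of one leader a *term*, allowing terms in which no action is taken. We consider only terms that begin before time $T$. Let their budgets be $\theta_n=(3/2)^n\theta_0$, and let $S$ be the sum of these budgets. Each budget is at most $3T/2$ times the largest gap in the ensemble, so $ES<\infty$. The median ledger never exceeds $S$, so (4) gives
$$L^*(T)\le c(S+Z).\tag{6}$$

Let $Y_n$ be the increase in $L^*$ during term $n$. Call the term *unlucky* if its leader is bad or if $Y_n>10W$. Condition on everything that precedes the draw of this leader, which determines $\theta_n$. The leader is bad with probability less than $1/2$. If it is good, the expectation of $Y_n$ is at most the loss from following it forever, because $T$ is memoryless. By (2) this is at most $2W$, so $Y_n>10W$ with probability at most $1/5$. The term is thus unlucky with conditional probability at most $3/5$, and
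$$E\sum_{n\text{ unlucky}}\theta_n\le\tfrac35ES.\tag{7}$$

Now suppose that term $n$ is not unlucky but ends in dismissal at a time $t<T$. When the term began, the median ledger was at most $\frac23\theta_n$. Hence (4) gives
$$L^*(t)\le c\big(\tfrac23\theta_n+Z\big)+10W.$$
The rejected action is greedy for a good member, so it has $g^*\le2W$. By (5),
$$\theta_n<\tfrac23c^2\theta_n+(c^2+c)Z+(10c+4)W.$$
With $c=1.1$ this implies $\theta_n\le M$, where $M=12Z+78W$. Since budgets grow geometrically, those of all such terms sum to at most $3M$.

When the first budget is set, the median ledger is zero, so $L^*\le cZ$. Applying (5) to an optimal action gives $\theta_0\le(c^2+c)Z+2W\le M$. Every later budget is $3/2$ times that of a term ending in dismissal. Therefore
$$S\le M+\tfrac32\Big(3M+\sum_{n\text{ unlucky}}\theta_n\Big).$$
By (7), $ES\le5.5\,EM+0.9\,ES$, so $ES\le55\,EM$. By (6), the loss is at most an absolute constant times $W+EZ$. Finally, Lemma 3.2 and $ET=H$ give
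$$EZ\le W\min\{2H,\ 20(1+\ln(4.4k/m))\}.\qquad\square$$

The policy does not depend on $\varepsilon$ or $b$, so the theorem holds for all valid choices of them at once. It also gives the median trick we were seeking.

**Corollary 3.1** *Suppose a training procedure returns a value function with Bellman error at most $\varepsilon$ with probability at least $3/4$. Form an ensemble from $k$ independent runs. With probability at least $1-e^{-k/72}$, its audited greedy policy has loss at most $3C\varepsilon H$.*

*Proof.* By Hoeffding's inequality, more than $k/3$ runs fail with probability at most $e^{-k/72}$. Otherwise Theorem 3.1 applies with $k/m\le3$. □

The constant $C$ obtained above is large. When $\varepsilon$ and $b$ are known, a variant of the policy recovers the exact constant 2 of Williams and Baird as the fraction of bad members tends to zero.

**Theorem 3.2** *Let $0<\alpha=b/k\le1/3$. Modify the policy so that it draws a leader at the outset, keeps the fixed budget $\theta=W(4+12\ln(28/\alpha))$, and resets all ledgers to zero at each dismissal. Then its loss is at most*
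$$\frac{2+\alpha\,(26+24\ln(28/\alpha))}{1-2\alpha}\ \varepsilon H.$$

*Proof.* With empty ledgers a good leader's action has price at most $4W$, so the dismissals at any one step end almost surely. Given the first leader $\ell$, the first term is an initial segment of a run of $\pi_\ell$. Apply Lemmas 3.1 and 3.2 to that run with $c=2$. Then $4ck/m\le24$ and $EZ\le9W$.

If $\ell$ is bad, (4) bounds the expected increase in $L^*$ during the term by $2\theta+18W$. If $\ell$ is good, (2) bounds it by $2W$. In the latter case $L_\ell=0$, so $L^*(t)\le2Z_\ell$. By (5), dismissal before time $T$ then requires $\theta<4Z_\ell+2Z+4W$. This forces $\max(Z_\ell,Z)>2W\ln(28/\alpha)$, which has probability at most $\alpha$.

After a dismissal the policy starts afresh. Its loss $J$, which is finite, therefore satisfies
$$J\le2W+\alpha(2\theta+18W)+2\alpha J.\qquad\square$$

### 3.5 Tightness of the Bounds

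Our examples rest on two simple facts.

**Lemma 3.3** *There is an ensemble for which every policy loses at least $W$ in some compatible problem. The number of actions can be any integer at least two.*

*Proof.* Take one state and $Q_i=0$ for all $i$. In one problem the first action pays $\varepsilon$ and the others pay $-\varepsilon$. In a second problem the signs are reversed. Both are compatible and have $V^*=W$, while the two returns of any policy sum to zero. □

**Lemma 3.4** *Suppose that $0\le Q_i\le W$ and that, for all $x$ and $a$,*
$$Q_i(x,a)=R(x,a)+\sum_yp^a_{xy}V_i(y).\tag{8}$$
*Then $Q_i$ has Bellman error at most $\varepsilon$.*

*Proof.* The residual equals $-(1-\gamma)\sum_yp^a_{xy}V_i(y)$. □

In the next two constructions we adjoin, for each pair $(x,a)$, an absorbing state with zero reward at which member $i$ gives every action the value $Q_i(x,a)$. Unless we say otherwise, $(x,a)$ leads to this state with reward zero. These default transitions satisfy (8) for all members.

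**Theorem 3.3** *For all $\gamma$, $\varepsilon$, $k$, and $b<k/2$, there is an ensemble with two actions for which every policy has loss at least*
$$\frac{\varepsilon H}{13}\min\Big\{H,\ 1+\ln\frac{k}{k-2b}\Big\}$$
*in some compatible problem.*

*Proof.* We arrange for the members to reveal their preferences gradually, with the vote tied for as long as possible. Put
$$\eta=W/3,\qquad N=\Big\lfloor\log_2\frac{k-b}{m}\Big\rfloor,\qquad h_t=\Big\lfloor\frac{k-b}{2^t}\Big\rfloor,\qquad s_t=h_t-h_{t+1}.$$
For $t<N$ we have $s_t\ge h_t/2$ and $h_{t+1}\ge m$.

A state consists of a stage $t\in\{0,\dots,N\}$ and a label for each member. A member is either *undecided*, or has a *side* $\sigma_i\in\{1,2\}$ and a *bonus* $v_i$. The possible bonuses are zero and the numbers $\eta h_r/s_r\le2\eta$ for $r<N$. An undecided member has $Q_i(x,a)=\eta$. A decided member has
$$Q_i(x,a)=\eta+v_i-\eta\,\mathbf 1\{a\ne\sigma_i\}.$$
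All these values lie in $[0,W]$.

We define one problem for each action $a^*$ and each set $G$ of $k-b$ members. Call a state at stage $t$ *proper* if every decided good member has side $a^*$, and exactly $h_t$ good and $h_t-m$ bad members are undecided. The starting state, at stage zero with everyone undecided, is proper.

At a proper state with $t<N$, action $a$ pays $-\eta\,\mathbf 1\{a\ne a^*\}$ and leads to a proper state at stage $t+1$, as follows.

- A uniformly random set of $s_t$ undecided good members takes side $a^*$.
- An independent uniformly random set of $s_t$ undecided bad members takes the other side. This is possible because $s_t\le h_t-m$.
- Newly decided members receive bonus zero if their side is $a$, and bonus $\eta h_t/s_t$ otherwise.

We check (8) for good members. A decided one has $Q_i(x,a)=R(x,a)+\eta+v_i$ and keeps $V_i=\eta+v_i$. An undecided one receives an expected bonus of $\eta\,\mathbf 1\{a\ne a^*\}$, which cancels the reward. So the problem is compatible. No reward is positive, and always choosing $a^*$ earns zero.

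Now choose $a^*$ and $G$ uniformly and independently. We claim that, given the history up to stage $t$, the action $a^*$ is uniform, and the undecided good members form an independent uniform $h_t$-subset of the undecided members. If this holds at stage $t$, the sets joining sides 1 and 2 form a uniform ordered pair of disjoint $s_t$-subsets, whatever $a^*$ is. Given this pair and $a^*$, the remaining good members are again uniform. The bonuses depend only on the pair and the action taken, so the claim follows by induction.

Each of the first $N$ actions is therefore wrong with probability $1/2$. The average loss is at least
$$\frac\eta2\,H(1-\gamma^N)\ge\frac W6(1-e^{-1})\min\{H,N\}\ge\frac W{10}\min\{H,N\}.$$
Use this ensemble or that of Lemma 3.3, whichever gives the larger bound. Since $k-b>k/2$, we have $1+\ln(k/m)\le N+3$. The result follows from
$$\min\{H,N+3\}\le13\max\{1,\ \tfrac1{10}\min\{H,N\}\}.\qquad\square$$

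When there are many bad members, the random choice of leader is also necessary.

**Proposition 3.1** *There is an ensemble with $k$ actions for which every non-randomized policy, with any amount of memory, loses at least $(1-e^{-1})\,\varepsilon H\min\{H,b\}$ in some compatible problem.*

*Proof.* Take a state $x$ with $Q_i(x,a)=W\,\mathbf 1\{a=i\}$. Consider the first $b$ actions the policy takes if the state remains $x$, and choose a set of $b$ bad members containing their indices. Let each action with a bad index pay $-W$ and return to $x$. Then (8) holds for good members, $V^*(x)=0$, and the policy loses at least $WH(1-\gamma^b)$. □

## 4 Results For Stationary Policies

We now show that memory cannot be dispensed with. The lower bounds apply to every stationary policy built from the ensemble, whether by voting, averaging, or training a further function approximator. In this section $b\ge1$ and $K=\lceil k/b\rceil\ge3$.

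### 4.1 Menu Ensembles

For the lower bounds, divide the members into $K$ blocks of size at most $b$, and make the members of each block identical. It is then enough to treat $K$ members of which one is bad. By scaling we may also take $W=1$.

Let $U\subseteq[0,1]^K$ be a finite set containing $\{0,1\}^K$. A *menu* is a function $x:A\to U$. The *menu ensemble* on $U$ has all menus as its states, and $Q_i(x,a)$ is the $i$-th coordinate of $x(a)$. Thus $(V_1(x),\dots,V_K(x))$ is the coordinatewise maximum of the entries of $x$.

### 4.2 Derivation of Performance Bounds

**Theorem 4.1** *There is an ensemble with two actions for which every stationary policy, randomized or not, has loss at least*
$$\frac{\varepsilon H^2}{44K^4}$$
*in some compatible problem.*

*Proof.* Put $n_0=\lceil\log_2(8HK)\rceil$ and $N=8K^22^{n_0}$. For $0\le n\le n_0$ define step sizes and slopes
$$s_n=\frac{2^{-n}}{8K^2},\qquad t_n=\frac{2^n}{K},$$
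whose product is always $\beta=1/(8K^3)$. Take the menu ensemble on $U=\{0,1/N,\dots,1\}^K$, and fix a stationary policy $\pi$.

We first construct a problem $\mathcal M_j$ for each possible bad member $j$. A *$j$-response* to $u\in[0,1]^K$ is a reward $r$ and a distribution $\mu$ on menus such that
$$u_i=r+\sum_x\mu(x)V_i(x)\qquad\text{for all }i\ne j.$$
The responses form a compact set on which $|r|\le1$. This set is nonempty because $u$ is a mixture of vertices of the cube. Define $\Phi_j$ by
$$\Phi_j(u)=\min_{(r,\mu)}\Big[r+\gamma\sum_x\mu(x)\sum_a\pi(a\mid x)\,\Phi_j(x(a))\Big],$$
where the minimum is over $j$-responses to $u$. On $U$ this is the fixed point equation of a $\gamma$-contraction. The right side then extends $\Phi_j$ to the cube, with $|\Phi_j|\le H$.

In $\mathcal M_j$, each pair $(x,a)$ takes its reward and successor distribution from a minimizing response to $x(a)$. This problem is compatible by Lemma 3.4, and the return of $\pi$ in it is
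$$V^\pi_j(x)=\sum_a\pi(a\mid x)\,\Phi_j(x(a)).$$

The function $\Phi_j$ does not depend on coordinate $j$. It is convex, because responses can be mixed. It increases by $s$ when $s$ is added to all coordinates, because $r$ can be shifted. Finally, if $z$ is the coordinatewise maximum of a menu $x$, then moving to $x$ with reward zero is a response to $z$, so
$$\Phi_j(z)\le\gamma V^\pi_j(x).\tag{9}$$

Next we find a point at which slopes control finite differences. Write $\partial_i$ for the right partial derivative and $e_i$ for the $i$-th unit vector. Call $z\in U\cap[\frac14,\frac34)^K$ *regular* if, for all $i,j,n$ and both $h\in\{t_n,-2Kt_n\}$,
$$\partial_i\Phi_j(z)\ge h\quad\text{implies}\quad\partial_i\Phi_j(z-s_ne_i)\ge h.$$
Along a line parallel to $e_i$, the derivative $\partial_i\Phi_j$ is nondecreasing. Two points of the line that violate the same condition are therefore less than $s_n$ apart, so at most $Ns_n$ of its $N/2$ candidate points violate it. The fraction of points that are not regular is at most $4K^2\sum_ns_n<1$. Fix a regular point $z$.

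Let $w^j$ be a subgradient of $\Phi_j$ at $z$. The properties above give
$$w^j_j=0,\qquad\sum_iw^j_i=1,\qquad w^j_i\le\partial_i\Phi_j(z)\le8H.$$
By regularity and convexity, for $h\in\{t_n,-2Kt_n\}$,
$$w^j_i\ge h\quad\text{implies}\quad\Phi_j(z)-\Phi_j(z-s_ne_i)\ge hs_n.\tag{10}$$

Choose $j$ to minimize the largest coordinate of $w^j$. This minimum lies in $[1/K,8H]$, and hence in $[t_n,2t_n)$ for some $n\le n_0$. Pick $i$ with $w^j_i\ge t_n$. By the choice of $j$ there is an $l$ with $w^i_l\ge t_n$, and $l\ne i$ because $w^i_i=0$. The coordinates of $w^j$ sum to one and are below $2t_n$, so $w^j_l\ge-2Kt_n$.

Consider the menu $x=(z-s_ne_i,\ z-s_ne_l)$, whose coordinatewise maximum is $z$. Let $p$ be the probability that $\pi$ selects its second entry. By (10), and since $\Phi_i$ ignores coordinate $i$,
$$\Phi_i(z)-V^\pi_i(x)\ge p\beta,\qquad\Phi_j(z)-V^\pi_j(x)\ge(1-p)\beta-2Kp\beta.$$
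Whatever $p$ is, one of the right sides is at least $\beta/(2K+2)\ge1/(22K^4)$. In the corresponding problem, (9) gives $(1-\gamma)V^\pi(x)\le-1/(22K^4)$.

Since $V^*\ge-1$ by (2), the loss is at least $H/(22K^4)-1$. Lemma 3.3 supplies an ensemble with loss at least 1, and the larger of these two bounds is at least $H/(44K^4)$. □

In particular, no single value function can inherit the small residual of the majority.

**Corollary 4.1** *For the ensemble of Theorem 4.1, every function on $X\times A$ has Bellman error at least $\varepsilon H/(88K^4)$ in some compatible problem.*

*Proof.* By the bound of Williams and Baird, its greedy policy loses at most $2H$ times its Bellman error. Apply Theorem 4.1 to this policy. □

For non-randomized stationary policies, which include the greedy policy of any aggregated value function, we can also determine the dependence on $k$, $b$, and the number of actions.

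**Theorem 4.2** *Let $|A|\ge2$ and $D=1+\log_{|A|}(k/b)$. Every ensemble has a non-randomized stationary policy that loses at most $24\,\varepsilon H(1+H/D)$ in all compatible problems. In addition, there is an ensemble for which every such policy loses at least $\frac1{12}\varepsilon H(1+H/D)$ in some compatible problem.*

*Proof.* If $D\le3$, the upper bound follows from the bound $2WH$ for the median. Otherwise let $\tau=4W/\ln\frac{k-b}{b}$, and let $\pi$ be greedy for
$$\sum_i\exp\big(\min\{Q_i(x,a),\ \operatorname{med}_jQ_j(x,a)+2W\}/\tau\big).$$
Good values lie within $2W$ of the median, so they are not clipped. By the choice of $\tau$, the bad terms sum to no more than the good terms. Hence
$$2\sum_{i\in G}e^{Q_i(x,\pi(x))/\tau}\ge\max_a\sum_{i\in G}e^{Q_i(x,a)/\tau}\ge\frac1{|A|}\sum_{i\in G}e^{V_i(x)/\tau}.$$
Let $\Psi(v)=\tau\ln\big(|G|^{-1}\sum_{i\in G}e^{v_i/\tau}\big)$ and $F(x)=\Psi((V_i(x))_i)$. The function $\Psi$ is monotone and convex, vanishes at zero, and commutes with adding a constant. Therefore, with $a=\pi(x)$,
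$$F(x)-\tau\ln(2|A|)\le\Psi((Q_i(x,a))_i)\le R(x,a)+\varepsilon+\gamma\sum_yp^a_{xy}F(y).$$
Iterating this and using $F\ge V^*-W$ bounds the loss by $2W+H\tau\ln(2|A|)$. Since $D>3$ implies $k/b>4$, we have $\ln\frac{k-b}b\ge\frac12\ln\frac kb$. Thus $\tau\ln(2|A|)\le16W/(D-1)\le24W/D$, which proves the upper bound.

For the lower bound, take the menu ensemble on $\{0,1\}^K$, identify its vectors with subsets of $\{1,\dots,K\}$, and fix $\pi$. For each unordered pair $i\ne j$, fix a menu whose distinct entries are $\{i\}$ and $\{j\}$. Say that $i$ *beats* $j$ if $\pi$ selects $\{i\}$ there. Let the bad member be a $j$ with the most wins.

For each $i\ne j$ there is an $i'$ beaten by $j$ that either equals $i$ or beats $i$, since otherwise $i$ would have more wins than $j$. This is Landau's (1953) observation on tournaments.

Give the empty set *rank* zero. The rank of a nonempty $S\subseteq G$ is the least $r$, if there is one, for which some menu $x_S$ satisfies
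$$\bigcup_ax_S(a)\setminus\{j\}=S,\qquad\operatorname{rank}\big(x_S(\pi(x_S))\setminus\{j\}\big)\le r-1.$$
Fix such a menu for each $S$ that has a rank. For other $S$, let $x_S$ be the menu with all entries equal to $S$.

Each set $\{i'\}$ above has rank at most 1, and each $\{i,i'\}$ has rank at most 2. A union of at most $|A|$ sets of rank at most $r$ has rank at most $r+1$, as the menu listing them shows. Thus $G$ has rank at most $d=2+\lceil\log_{|A|}K\rceil\le4D$.

Define a problem as follows. At $(x,a)$, let $S=x(a)\setminus\{j\}$. If $S$ is nonempty, move to $x_S$ with reward zero. Otherwise move to $x_G$ with reward $-1$. Then (8) holds for every good member.

Starting from $x_G$, the greedy policy of a good member never receives a negative reward, so $V^*(x_G)=0$. Under $\pi$ the rank falls at each step until a reward of $-1$ is received, which therefore happens at least once in every $d$ steps. The loss is at least
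$$\sum_{n\ge1}\gamma^{nd}\ge\frac Hd-1.$$
Together with Lemma 3.3, this gives an ensemble with loss at least $\max\{1,H/d-1\}\ge\frac13(1+H/d)\ge\frac1{12}(1+H/D)$. □

Dividing by $H$ expresses these results as reward per step. With a third of the ensemble bad, the best stationary policy can give up an amount of order $\varepsilon H$ per step, while the audited greedy policy gives up $O(\varepsilon)$.

## 5 Discussion

A small Bellman residual is usually valued for the two consequences in (2): the values are nearly optimal, and so is the greedy policy. These alone would not give Theorem 3.1. Take one state, $k\ge3$ actions, and $Q_i(a)=-W\,\mathbf 1\{a\ne i\}$. Let one unknown action $j$ pay $-W$ and the others zero. Every member except $j$ satisfies (2), yet every policy loses at least $WH/k$ for some $j$. The audit depends on the further consequence (3), which lets a good value function measure the loss of policies other than its own.

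The upper bounds also apply to value functions $V$ on states when one-step lookahead is available. The function $Q(x,a)=R(x,a)+\gamma\sum_yp^a_{xy}V(y)$ has Bellman error at most $\gamma$ times that of $V$, so the bounds hold with $\gamma\varepsilon$ in place of $\varepsilon$.

We have assumed that the members cannot be tested before use. With an exact model and a sweep over all states one could compute their Bellman errors, and with enough trial runs one could compare their greedy policies from a given starting state. The lower bounds do not cover those settings. Theorem 3.1 shows that, given a clear majority, such testing is not needed to obtain a guarantee of order $\varepsilon H$.

Two quantitative questions remain open. Theorems 3.1 and 3.3 agree only up to a constant factor, and we do not know the exact minimax loss even for three value functions. For randomized stationary policies we have established the order $\varepsilon H^2$ at each fixed $K$. For large $H$ and two actions, however, our bounds place its coefficient only between orders $K^{-4}$ and $1/\log K$.
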